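# Identifying Causal Effects When the Proxy Noise Depends on the Confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single proxy of an unobserved confounder identifies causal effects if its error mechanism is known and complete. Vollmer, Pfister and Weichwald (2026) establish completeness for additive noise that is independent of the confounder. We determine what happens when the variance of a Gaussian noise component depends on the confounder. If proxy and confounder have the same dimension and the variance function is smooth without flat parts, the answer is topological. For a compactly supported confounder of any dimension, completeness fails exactly when an enclosed region of higher variance borders an enclosed region of lower variance. On the real line, it fails exactly when the variance has a peak. Failure is stable under perturbations of the variance, occurs arbitrarily close to the homoscedastic model and destroys identifiability of the causal effect. For compactly supported confounders, one additional proxy dimension restores identifiability, even if the mean function, the variance function and the Gaussian covariance are unknown.

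## 1 Introduction

A confounder is often available only through a noisy measurement, and adjusting for this proxy does not remove the confounding bias. Pearl (2010) and Kuroki and Pearl (2014) show how to correct the bias in discrete and in linear Gaussian models when the error mechanism is known. Vollmer et al. (2026) prove that any known and complete mechanism suffices. They verify completeness under their SPICE assumption, in which the proxy is an injective function of the confounder plus independent noise, and they ask for further conditions for completeness.

Independent noise means that every value of the confounder is measured with the same precision, which is often unrealistic (Carroll et al., 2006). One might expect a varying precision to be harmless as long as it is known. It is not. Let $U,G,N_X,N_Y$ be independent standard normal variables and
$$
W=U+\sqrt{s(U)}\,G,\qquad X=U+N_X,\qquad Y=U+X+N_Y .
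$$
For $s\equiv1$, this is the first simulation model of Vollmer et al. (2026). Suppose that $s$ is known and let $0<\varepsilon<1$. Our results show that the effect of $X$ on $Y$ is nonparametrically identifiable for $s(u)=1+\varepsilon u^2$ and for $s(u)=1+\varepsilon\tanh u$. It is not identifiable for $s(u)=1+\varepsilon\cos u$, however small $\varepsilon$ is.

We make three contributions. First, we give an explicit necessary and sufficient condition for completeness when proxy and confounder have the same, arbitrary dimension. This is our main result. Second, we show that the same condition decides whether causal effects are identifiable. Third, we show that the obstruction disappears when the proxy has a higher dimension than the confounder, and that the mean and variance functions then need not be known.

Existing sufficient conditions for completeness mostly rely on exponential families (Newey and Powell, 2003) or location families (Mattner, 1993; D'Haultfœuille, 2011). Methods with several proxies also assume completeness (Hu and Schennach, 2008; Miao et al., 2018). The assumption cannot be tested in general (Canay et al., 2013), and it is often defended as being generic in large classes of distributions (Andrews, 2017). Our criterion shows that this defence does not carry over to scalar Gaussian mechanisms, among which the incomplete ones contain an open set.

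Our question is also one about Gaussian mixtures. Mixtures over both mean and variance are not identifiable in general, while finite mixtures are (Teicher, 1960, 1963). Bruni and Koch (1985) study continuous mixtures with unknown mean and variance functions. The closest work is by Nguyen and Nguyen (2026). They relate identifiability of univariate location-scale mixtures on a given support to the exit behaviour of space-time Brownian motion, and treat examples such as U-shaped and closed convex curves. This probabilistic link is therefore not new here, and we claim no priority for scalar mixtures on a compact interval. To our knowledge, the explicit criterion in all dimensions, its form on unbounded supports and its causal consequences are new.

The proofs combine classical ideas about the heat equation. We use solutions that start and end at zero (Tychonoff, 1935; Fursikov and Imanuvilov, 1996), Brownian motion stopped at a barrier (Root, 1969), backward uniqueness in a half-space (Escauriaza et al., 2003) and the inequality of Kato (1972). Conditions on time slices also appear in Runge theorems for the heat equation (Jones, 1975; Diaz, 1980).

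Section 2 defines the model. Section 3 contains the identifiability results (Theorems 2 and 5), Section 4 draws a consequence for estimation and Section 5 discusses applications and limitations. All proofs are in the appendix.

**Notation.** We write $A^\circ$, $\overline A$ and $\partial A$ for the interior, closure and boundary of a set $A$. Smooth means infinitely differentiable. A number $c$ is a regular value of $s$ if $\nabla s\ne0$ at all interior points of its domain where $s=c$. The density of $\mathcal N(0,cI_d)$ is $g_c$, and $\mathcal H^m$ is the $m$-dimensional Hausdorff measure. We write $\sigma=\mathcal H^{d-1}$ for surface measure, which is counting measure if $d=1$.

## 2 Structural Causal Model with Confounder-Dependent Noise

We use the proximal-confounded structural causal model (PC-SCM) of Vollmer et al. (2026) and add a noise term whose size depends on the confounder.

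**Definition 1 (heteroscedastic PC-SCM).** Let $\mathcal U\subseteq\mathbb R^k$ be closed and convex with non-empty interior. A heteroscedastic PC-SCM $M$ has a confounder $U\in\mathcal U$, a proxy $W\in\mathbb R^d$, a treatment $X\in\mathcal X\subseteq\mathbb R^p$ and an outcome $Y\in\mathcal Y\subseteq\mathbb R$, given by
$$
U\leftarrow N_U,\qquad W\leftarrow b(U)+\sqrt{s(U)}\,G+E,\qquad X\leftarrow f_X(U,N_X),\qquad Y\leftarrow f_Y(U,X,N_Y).
$$
The noise terms $N_U,G,E,N_X,N_Y$ are mutually independent. The functions $b:\mathcal U\to\mathbb R^d$ and $s:\mathcal U\to(0,\infty)$ are continuous, $G\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and the characteristic function of $E$ has no zeros. The choice $E=0$ is allowed. The vector $(U,X,Y)$ has a strictly positive density $p^M$ on $\mathcal U\times\mathcal X\times\mathcal Y$ with respect to the product of Lebesgue measure and $\sigma$-finite measures $\mu_X$ and $\mu_Y$.

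Every such density is induced by suitable $f_X$, $f_Y$ and noise terms. If $s$ is constant, $b$ is injective and $d\ge k$, the model satisfies SPICE.

**Setting 1.** We observe independent copies of $(W,X,Y)$ from a heteroscedastic PC-SCM $M_0$. Unless stated otherwise, the error mechanism $\{p_{W\mid U}(\cdot\mid u):u\in\mathcal U\}$ is known.

**Definition 2 (causal function and average causal effect).** The causal function of $M$ is
$$
\theta^M(x):=\mathbb E^{M;do(X:=x)}[Y]=\int_{\mathcal U}\mathbb E^M[Y\mid U=u,X=x]\,p^M(u)\,du .
$$
We assume that the integral is finite for almost all $x$ when $Y$ is replaced by $|Y|$. For a binary treatment, the average causal effect (ACE) is $\theta^M(1)-\theta^M(0)$.

## 3 Identifiability of the Causal Function

**Definition 3 (identifiability).** The causal function $\theta^{M_0}$ is identifiable if $\theta^M=\theta^{M_0}$ almost everywhere for every $M$ with the same error mechanism and the same distribution of $(W,X,Y)$ as $M_0$.

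**Definition 4 (complete error mechanism).** A function $\delta\in L_1(\mathcal U)$ is a *null function* if $\int p_{W\mid U}(\cdot\mid u)\delta(u)\,du=0$ almost everywhere. The error mechanism is *$L_1$-complete* if every null function vanishes almost everywhere.

Vollmer et al. (2026) prove that $L_1$-completeness implies identifiability. The reason is that, for two observationally equivalent models, $p^M(\cdot,x,y)-p^{M_0}(\cdot,x,y)$ is a null function for almost all $(x,y)$.

We need a converse. Call $M$ *non-degenerate* if there are a set $A\subseteq\mathcal X$ and a bounded set $B\subseteq\mathcal Y$, each a disjoint union of two sets of positive finite measure, such that $p^M$ is bounded away from zero on $K\times A\times B$ for every compact $K\subseteq\mathcal U$. This holds if $p^M$ is continuous and each of $X$ and $Y$ is continuous or is discrete and non-constant.

**Proposition 1 (identifiability requires completeness).** *Fix an error mechanism.*

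*(i) If it has a non-zero null function that is bounded and compactly supported, then the causal function is not identifiable in any non-degenerate model with this mechanism.*

*(ii) If it is not $L_1$-complete, then for every $\eta>0$ there is a distribution of $(W,X,Y)$, in which $X$ and $Y$ are independent fair coins, that is compatible with the mechanism and with every ACE in $[-\frac12+\eta,\frac12-\eta]$.*

We prove Proposition 1 in Appendix A. Without any proxy, the bounds of Manski (1990) for two independent fair coins are $[-\frac12,\frac12]$. In the worst case, an incomplete mechanism therefore makes the proxy useless, however small its noise is.

### 3.1 Proxies of the Same Dimension as the Confounder

**Assumption 1.**

(i) (equal dimensions) We have $d=k$.

(ii) (injective mean) The function $b$ is injective, it is smooth with invertible Jacobian on $\mathcal U^\circ$, and preimages of bounded sets under $b$ are bounded.

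(iii) (no flat parts) The function $s$ is smooth on $\mathcal U^\circ$ and $\nabla s\neq0$ almost everywhere.

Every non-constant real analytic $s$ satisfies (iii). To state the criterion, view the graph of $s$ as a landscape that is flooded up to height $c$.

**Definition 5 (islands, lakes and inner shores).** An *island* at level $c$ is a connected component of $\{u\in\mathcal U^\circ:s(u)>c\}$ whose closure is a compact subset of $\mathcal U^\circ$. A *lake* at level $c$ is a connected component of $\{u\in\mathcal U^\circ:s(u)<c\}$ whose closure is a subset of $\mathcal U^\circ$. A lake may be unbounded. We say that $s$ has an *inner shore* at level $c$ if $c$ is a regular value and the boundaries of an island and a lake at level $c$ intersect.

**Theorem 2 (completeness criterion).** *Suppose that Assumption 1 holds.*

*(i) If $s$ has an inner shore, then the error mechanism is not $L_1$-complete. If the lake at this shore is bounded, there is a non-zero null function that is bounded and compactly supported.*

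*(ii) Suppose that $\{s\le c\}$ is bounded for every $c<\sup s$, and let $c_*\geq0$. If $s$ has no inner shore at any level above $c_*$, then every null function vanishes almost everywhere on $\{s>c_*\}$.*

*In particular, under the boundedness condition in (ii), the error mechanism is $L_1$-complete if and only if $s$ has no inner shore.*

We prove Theorem 2 in Appendices B to D. The criterion does not involve $b$, $\Sigma$ or $E$. It also ignores the size of the heteroscedasticity, since $s$ has an inner shore if and only if $1+\varepsilon s$ has one. Together with Proposition 1(i) and the result of Vollmer et al. (2026), it gives the following.

**Corollary 3 (bounded confounders).** *Suppose that Assumption 1 holds, $\mathcal U$ is compact and $M_0$ is non-degenerate. Then $\theta^{M_0}$ is identifiable if and only if $s$ has no inner shore.*

On an interval, the condition says that no regular value is attained at three interior points. In any dimension, it holds if $s$ has no interior local maximum or no interior local minimum. It fails for a volcano with an enclosed crater and for a hill inside a closed basin. When it fails, Theorem 2(ii) still identifies the joint density, and hence all conditional effects, for the values of $U$ whose noise level lies above every inner shore.

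For full support, the criterion is simpler. We say that $s$ has a *peak* if $\max_{\overline O}s>\max_{\partial O}s$ for some non-empty bounded open set $O$. A strict local maximum is a peak.

**Corollary 4 (confounders with full support).** *Suppose that Assumption 1 holds and $\mathcal U=\mathbb R^d$. If $d\ge2$, suppose also that $s(u)$ has a limit in $[0,\infty]$ as $|u|\to\infty$. Then the error mechanism is $L_1$-complete if and only if $s$ has no peak.*

A proof is given in Appendix E, where we also show that the condition at infinity cannot be dropped. Having a peak is an open condition in the uniform norm, and every constant is a limit of functions with a peak. Homoscedastic mechanisms thus lie on the boundary of an open set of incomplete mechanisms.

The idea behind Theorem 2 is to read the variance as a time that runs down to zero. A function $\delta$ adds or removes heat $\delta(u)$ at place $b(u)$ and time $s(u)$, and it is a null function if no heat is left at time zero. Heat that escapes into the unbounded region outside the current sources can never be cancelled. If every source borders that region, the temperature must be zero at all sources, and then no heat is ever produced. At an inner shore, the sources are shielded. From the side of the lake, the island can be heated and then cooled back to exactly zero. The heat that this leaves in the lake is absorbed by the shore as the lake dries out.

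### 3.2 Proxies of Higher Dimension than the Confounder

If $d>k$, the images of the level sets of $s$ are too thin to enclose any region of $\mathbb R^d$. This remains true for the union of the level sets of two different models.

**Assumption 2.** We have $k<d$, the set $\mathcal U$ is compact, and $u\mapsto(b(u),s(u))$ is Lipschitz and injective.

**Theorem 5 (one additional dimension).** *Suppose that $M_0$ satisfies Assumption 2. Then its error mechanism is $L_1$-complete. Moreover, let $M$ be any model that satisfies Assumption 2 and has the same distributions of $E$ and of $(W,X,Y)$ as $M_0$. Its $k$, $\mathcal U$, $b$, $s$ and $\Sigma$ may all differ from those of $M_0$. Then $\theta^M=\theta^{M_0}$ almost everywhere.*

We prove Theorem 5 in Appendix F. It needs no genericity condition. The mean may be linear, the variance may be constant or oscillating, and the components of the proxy may be dependent given the confounder.

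## 4 Estimation of the Causal Function

Neural latent variable models can learn a mean and a variance function for the proxy (Louizos et al., 2017), but a good fit need not yield the correct causal effect (Rissanen and Marttinen, 2021). By Corollary 3, this can happen even if both functions are known. In the setting of Theorem 5, we obtain a population guarantee for a version of the SPICE-Net estimator of Vollmer et al. (2026) that learns them.

Consider a class of generators
$$
\hat U=\gamma(X,Y,N)\in[0,1]^{\hat k},\qquad \hat W=\hat b(\hat U)+\sqrt{\hat s(\hat U)}\,\hat G+\hat E .
$$
Here $\hat k<d$, the function $\gamma$ is measurable, and $\hat b$ and $\hat s>0$ are Lipschitz. The variables $N$, $\hat G\sim\mathcal N(0,\hat\Sigma)$ and $\hat E\sim P_E$ are independent simulation noise, with $\hat\Sigma$ positive definite. As in Engression (Shen and Meinshausen, 2025), the parameters $(\gamma,\hat b,\hat s,\hat\Sigma)$ minimise the energy loss $\mathbb E\big[|W-\hat W|-\frac12|\hat W-\hat W'|\big]$, where $\hat W'$ uses the same $(X,Y)$ and fresh noise.

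**Proposition 6 (population guarantee).** *Suppose that $M_0$ satisfies Assumption 2, that $\mathbb E|E|<\infty$, and that some generator in the class reproduces the distribution of $W$ given $(X,Y)$. For any minimiser of the energy loss, set $\hat Z=(\hat b(\hat U),\hat s(\hat U))$. Then, for almost all $x$,*
$$
\theta^{M_0}(x)=\int\mathbb E[Y\mid\hat Z=z,X=x]\,P_{\hat Z}(dz).
$$

The proof is in Appendix F. The dimension of the confounder need not be known, since one can take $\hat k=d-1$.

## 5 Discussion

We have characterised completeness for proxies whose Gaussian noise level depends on the confounder. In equal dimensions, it is decided by the arrangement of the level sets of the variance. For bounded confounders and proxies of higher dimension, it holds under Lipschitz continuity and injectivity alone.

**Applications.** The criterion can be checked from a calibrated variance function before treatments or outcomes are observed. For a scalar confounder, monotone and convex variance functions without flat parts are safe. A variance that is largest in the middle of the scale is safe on a compact interval if it has no other turning point, but it is not safe on the real line. The criterion also applies to methods with several measurements that assume injectivity of the same integral operator, such as that of Hu and Schennach (2008).

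**Limitations and extensions.** Theorem 2 does not give a sufficient condition for variance functions with flat parts, or with arbitrary behaviour at infinity when $d\geq2$. Only the size of the Gaussian noise varies in our model, and we do not treat general matrix-valued variance functions. Proposition 1(ii) is a worst-case statement. For a given smooth model and mild heteroscedasticity, the set of compatible effects may be narrow, and we have not determined its width. Proposition 6 gives no finite-sample guarantee.

## Appendix A. Identifiability Requires Completeness

**Proof of Proposition 1.** Integrating over $w$ shows that every null function satisfies $\int\delta=0$. Adding a term $\delta(u)h(x,y)$ to the density of $(U,X,Y)$ does not change the density of $(W,X,Y)$.

(i) Write $p=p^{M_0}$ and let $A=A_1\cup A_2$ and $B$ be the sets from the definition of non-degeneracy. Let $\bar y$ be the $\mu_Y$-average of $y$ over $B$ and define
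$$
\xi=\frac{1_{A_1}}{\mu_X(A_1)}-\frac{1_{A_2}}{\mu_X(A_2)},\qquad \psi(y)=(y-\bar y)1_B(y).
$$
Then $\int\xi\,d\mu_X=0$, $\int\psi\,d\mu_Y=0$ and $m:=\int y\psi\,d\mu_Y>0$. For small $\alpha$ and $\lambda$, the function
$$
p_{\alpha,\lambda}(u,x,y)=p(u,x,y)+\delta(u)\Big[\alpha\,\xi(x)\frac{1_B(y)}{\mu_Y(B)}+\lambda\,1_A(x)\psi(y)\Big]
$$
lies between $p/2$ and $2p$. It therefore defines a model that is observationally equivalent to $M_0$. This model has confounder density $p(u)$ and conditional treatment density
$$
\pi_\alpha(x\mid u)=\pi_0(x\mid u)+\alpha\,\xi(x)\delta(u)/p(u).
$$
Its causal function is $\theta_{\alpha,\lambda}(x)=\iint y\,p_{\alpha,\lambda}(u,x,y)/\pi_\alpha(x\mid u)\,\mu_Y(dy)\,du$. Hence, for almost all $x\in A$,
$$
\theta_{\alpha,\lambda}(x)-\theta_{\alpha,0}(x)=\lambda m\,J_\alpha(x),\qquad J_\alpha(x):=\int\frac{\delta(u)}{\pi_\alpha(x\mid u)}\,du .
$$
The integral is finite because $1/\pi_\alpha(x\mid u)\le Cp(u)$ on the support of $\delta$. For $\alpha\ne0$,
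$$
J_\alpha(x)-J_0(x)=-\alpha\,\xi(x)\int\frac{\delta(u)^2}{p(u)\,\pi_0(x\mid u)\,\pi_\alpha(x\mid u)}\,du\neq0 .
$$
So $J_0$ or $J_\alpha$ is non-zero on a subset of $A$ of positive measure. Two models that are observationally equivalent to $M_0$ then have different causal functions.

(ii) Let $\delta$ be a null function with $\|\delta\|_1=1$ and let $q$ be a positive density on $\mathcal U$. For $\kappa\in(0,1)$, give $U$ the density $p=(1-\kappa)|\delta|+\kappa q$ and set $r=(1-\kappa)\delta/p\in(-1,1)$. Since $\int\delta=0$, the distribution of $r(U)$ converges weakly to the uniform distribution on $\{-1,1\}$ as $\kappa\to0$. For $\alpha\in(0,\frac14)$ and $\lambda\in[0,1]$, define
$$
p(x,y\mid u)=\tfrac14+\lambda r(u)h(x,y),\qquad h(1,1)=-h(0,0)=\tfrac14-\alpha,\qquad h(1,0)=-h(0,1)=\tfrac14-\alpha^2 .
$$
These are positive probabilities. Since $rp$ is a null function, the observational density is $p_W(w)/4$ for every $\lambda$.

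For $\lambda=1$, the conditional effect is a continuous function of $r\in[-1,1]$. At $r=1$ and $r=-1$, it equals
$$
\frac{\frac12-\alpha}{1-\alpha-\alpha^2}-\frac{\alpha}{1+\alpha}
\qquad\text{and}\qquad
\frac1{1+\alpha}-\frac{\frac12-\alpha^2}{1-\alpha-\alpha^2},
$$
respectively. Both tend to $\frac12$ as $\alpha\to0$. Choosing first $\alpha$ and then $\kappa$ small makes the ACE larger than $\frac12-\eta$. The ACE is continuous in $\lambda$ and zero at $\lambda=0$, so it takes all values in $[0,\frac12-\eta]$. Replacing $Y$ by $1-Y$ preserves the observational distribution and gives the negative values. ∎

## Appendix B. The Heat Potential of a Null Measure

We call a smooth function $\varphi(v,c)$ *caloric* if $\partial_c\varphi=\frac12\Delta_v\varphi$. For $t\in\mathbb R^d$, an example is
$$
e_t(v,c):=\exp\big(i\,t^Tv-c|t|^2/2\big).
$$
After multiplying $W$ by $\Sigma^{-1/2}$, we may assume that $\Sigma=I_d$. Taking Fourier transforms and dividing by the characteristic function of $E$ shows that $\delta$ is a null function if and only if
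$$
\int e_t\big(b(u),s(u)\big)\,\delta(u)\,du=0\qquad\text{for all }t\in\mathbb R^d. \tag{1}
$$
Accordingly, we call a finite signed measure $\rho$ on $\mathbb R^d\times(0,\infty)$ a *null measure* if $\int e_t\,d\rho=0$ for all $t$. Its *heat potential* at level $c>0$ is the integrable function
$$
H_c(w):=\int_{a>c}g_{a-c}(w-v)\,\rho(dv,da).
$$

**Lemma 7.** *Let $\rho$ be a null measure that is concentrated on a relatively closed set $S\subseteq\mathbb R^d\times(0,\infty)$. Let $c>0$ and $S_c=\{v:(v,c)\in S\}$.*

*(i) The function $H_c$ is real analytic on $\mathbb R^d\setminus S_c$.*

*(ii) If $\{v:(v,a)\in S\text{ for some }a\le c\}$ lies in a closed half-space, then $H_c=0$ almost everywhere outside this half-space.*

**Proof.** (i) Let $w_0\notin S_c$. There is $r>0$ such that every $(v,a)\in S$ with $a>c$ satisfies $|v-w_0|\ge3r$ or $a-c\ge r$. For a complex vector $w+iy$ within distance $r$ of $w_0$, the holomorphic extension of $g_{a-c}$ satisfies
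$$
|g_{a-c}(w+iy-v)|=(2\pi(a-c))^{-d/2}\exp\Big(-\frac{|w-v|^2-|y|^2}{2(a-c)}\Big).
$$
This is uniformly bounded in both cases. Hence $H_c$ extends holomorphically to a complex neighbourhood of $w_0$.

(ii) After a rotation and a translation, the half-space is $\{v_1\le0\}$. Because $\rho$ is a null measure,
$$
\int e^{it^Tw}H_c(w)\,dw=\int_{a>c}e^{it^Tv-(a-c)|t|^2/2}\,d\rho=-\int_{a\le c}e^{it^Tv+(c-a)|t|^2/2}\,d\rho. \tag{2}
$$
Fix $t'\in\mathbb R^{d-1}$. Let $F(\zeta)$ be the last expression at $t=(\zeta,t')$, with $|t|^2$ read as $\zeta^2+|t'|^2$. The function $F$ is holomorphic for $\operatorname{Im}\zeta<0$ and continuous up to the real axis, and
$$
|F(\zeta)|\le C\exp\big(c\max\{\operatorname{Re}\zeta^2,0\}/2\big).
$$
So $F$ is bounded on the sector $\operatorname{Re}\zeta^2\le0$. By the middle expression in (2), it is also bounded on the real axis. The two remaining sectors have opening $\pi/4$, and $F$ has order at most $2<4$. By the Phragmén–Lindelöf theorem, $F$ is bounded on the lower half-plane.

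On the real axis, $F$ is the Fourier transform of the integrable function $f(w_1)=\int e^{it'^Tw'}H_c(w_1,w')\,dw'$. For $w_1>0$ and $\varepsilon>0$, closing the contour in the lower half-plane gives
$$
\int_{\mathbb R} e^{-i\zeta w_1}F(\zeta)(1+i\varepsilon\zeta)^{-2}\,d\zeta=0 .
$$
The left-hand side is $2\pi$ times the convolution of $f$ with an approximate identity. Hence $f=0$ almost everywhere on $(0,\infty)$. Applying this to all rational $t'$ proves the claim. ∎

**Reduction for Appendices C to E.** Under Assumption 1, the map $b$ is a homeomorphism from $\mathcal U$ onto a closed set $D$. By invariance of domain, it is a diffeomorphism from $\mathcal U^\circ$ onto $D^\circ$. It preserves boundedness, islands, lakes, regular values and peaks. The set $\partial\mathcal U$ is Lebesgue null. We therefore change variables to $v=b(u)$ and regard $s$ as a function on $D$. By (1), a null function is now a function $\delta\in L_1(D^\circ)$ with $\int e_t(v,s(v))\delta(v)\,dv=0$ for all $t$. The image of $\delta(v)\,dv$ on the graph of $s$ is a null measure, and the slices of this graph are the level sets $L_c=\{v\in D:s(v)=c\}$.

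The set $\mathbb R^d\setminus D$ has no bounded component. Indeed, the boundary of such a component would lie in $b(\mathcal U\cap K)$ for a large closed ball $K$. It would then be a bounded component of the complement of a topological closed ball. This is impossible, trivially for $d=1$ and by Hatcher (2002, Proposition 2B.1) for $d\ge2$.

## Appendix C. No Inner Shore Implies Completeness

If $c$ is a regular value and $v\in L_c\cap D^\circ$, then $L_c$ splits a suitable neighbourhood of $v$ into two connected *sides*, on which $s>c$ and $s<c$.

**Lemma 8.** *Let $\delta$ be a null function with heat potential $H$, and let $c_*\ge0$. Suppose that, for almost every $c>c_*$, every point of $L_c\cap D^\circ$ has a side on which $H_c=0$ almost everywhere. Then $\delta=0$ almost everywhere on $\{s>c_*\}$.*

**Proof.** Since $\nabla s\ne0$ almost everywhere, the coarea formula gives $\delta(v)\,dv=\int_0^\infty\delta_a\,da$. Here $\delta_a$ is the measure $\delta|\nabla s|^{-1}\sigma$ on $L_a\cap D^\circ$, and $\int\|\delta_a\|\,da=\|\delta\|_1$. For $\varepsilon>0$, set
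$$
h_c:=g_\varepsilon*H_c=\int_c^\infty g_{a-c+\varepsilon}*\delta_a\,da .
$$
All spatial derivatives of $h_c$ are bounded and integrable, uniformly in $c$. The map $c\mapsto h_c$ is locally absolutely continuous in $L_1$, tends to zero as $c\to\infty$, and satisfies
$$
-\partial_ch_c=\tfrac12\Delta h_c+g_\varepsilon*\delta_c. \tag{3}
$$
Let $\beta(z)=\sqrt{1+z^2}-1$. This function is convex and $|\beta'(z)|\le\min\{1,|z|\}$. We multiply (3) by $\beta'(h_c)$, integrate, and use $\int\beta'(h_c)\Delta h_c=-\int\beta''(h_c)|\nabla h_c|^2\le0$. This yields
$$
\int\beta(h_c)\,dw\le\int_c^\infty\!\!\int g_\varepsilon*|\beta'(h_a)|\,d|\delta_a|\,da\le\int_c^\infty\!\!\int\min\{1,g_{2\varepsilon}*|H_a|\}\,d|\delta_a|\,da. \tag{4}
$$

We show that the right-hand side tends to zero as $\varepsilon\to0$ if $c>c_*$. We have
$$
\|\nabla H_a\|_1\le C\int_{s>a}(s(v)-a)^{-1/2}|\delta(v)|\,dv,
$$
and the integral of this bound over $a\in(0,a_0)$ is at most $2C\sqrt{a_0}\,\|\delta\|_1$. So for almost every $a$, the function $|H_a|$ belongs to the Sobolev space $W^{1,1}(\mathbb R^d)$, and $g_{2\varepsilon}*|H_a|\to|H_a|$ in this space.

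Fix such an $a>c_*$ that is regular and satisfies the hypothesis. By Sard's theorem, almost every $a>c_*$ qualifies. Every point of $L_a\cap D^\circ$ has a neighbourhood in $L_a$ that lies in the boundary of a bounded Lipschitz domain $Q$ on which $H_a=0$. By the trace inequality (Evans and Gariepy, 2015, Section 4.3),
$$
\int_{\partial Q}g_{2\varepsilon}*|H_a|\,d\sigma\le C_Q\,\big\|g_{2\varepsilon}*|H_a|\big\|_{W^{1,1}(Q)}\longrightarrow0 .
$$
The measure $|\delta_a|$ is finite and absolutely continuous with respect to $\sigma$. Hence the last inner integral in (4) tends to zero. It is bounded by $\|\delta_a\|$, so the double integral also tends to zero.

Since $h_c\to H_c$ in $L_1$, we obtain $\int\beta(H_c)=0$. Thus $H_c=0$ for all $c>c_*$. By (3), $\delta_c=0$ for almost every $c>c_*$. ∎

**Proof of Theorem 2(ii).** We call the connected components of $\mathbb R^d\setminus L_c$ the *cells* at level $c$. Let $c<\sup s$. Since $\{s\le c\}$ is bounded, Lemma 7(ii) shows that $H_c$ vanishes outside a cube. By Lemma 7(i), it vanishes on every unbounded cell.

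A cell that meets $\mathbb R^d\setminus D$ contains a whole component of this set and is therefore unbounded. So a bounded cell lies in $D^\circ$, and it is a component of $\{s>c\}\cap D^\circ$ or of $\{s<c\}\cap D^\circ$.

We claim that, for all but countably many $c$, the closure of every bounded cell lies in $D^\circ$. Suppose that a point $q$ lies in bounded cells $Q$ and $Q'$ at levels $c$ and $c'$ with $c<c'<s(q)$. The connected set $\overline{Q'}$ does not meet $L_c$, so $\overline{Q'}\subseteq Q\subseteq D^\circ$. Hence there is at most one level below $s(q)$ at which $q$ lies in a bounded cell whose closure meets $\partial D$. The same argument applies to levels above $s(q)$. Every cell contains a rational point, which proves the claim.

Now let $c\in(c_*,\sup s)$ be a regular value outside this countable set, and let $v\in L_c\cap D^\circ$. If both sides of $v$ were in bounded cells, these cells would be an island and a lake with the common boundary point $v$. This is excluded. So one side lies in an unbounded cell, where $H_c=0$. For $c>\sup s$, the set $L_c$ is empty. Lemma 8 completes the proof. ∎

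## Appendix D. An Inner Shore Implies Incompleteness

We first show that heat sources inside a lake can be replaced by sources on its floor.

**Lemma 9 (sweeping).** *Let $\Lambda$ be a lake at level $c_0$ and set $\mathcal L=\{(v,c):v\in\Lambda,\ s(v)<c<c_0\}$. Let $f$ be bounded and measurable with compact support in $\mathcal L$. Then there is $f^\sharp\in L_1(\Lambda)$, bounded on bounded sets, such that*
$$
\iint\varphi(v,c)f(v,c)\,dv\,dc=\int_\Lambda\varphi(v,s(v))f^\sharp(v)\,dv \tag{5}
$$
*for every $\varphi$ that is caloric near $\overline\Lambda\times[0,c_0]$ and bounded on this set.*

**Proof.** By linearity, we may assume that $f$ is a probability density. Let $B$ be a standard Brownian motion in $\mathbb R^d$. Start the process $Z_\tau=(v+B_\tau,c-\tau)$ at an independent point $(v,c)$ with density $f$, and stop it at its exit time $\zeta$ from $\mathcal L$. Since $s>0$, we have $\zeta<c_0$. Since $s=c_0$ on $\partial\Lambda$, the exit point has the form $(V,s(V))$ with $V\in\Lambda$. Let $m$ be the distribution of $V$. The stopped process $\varphi(Z_{\tau\wedge\zeta})$ is a bounded martingale, which gives (5) with $m$ in place of $f^\sharp\,dv$.

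It remains to show that $m$ has a locally bounded density. Fix a compact set $K\subseteq\overline\Lambda$. It suffices to prove that
$$
m(\{v:|v-v_0|\le r\})\le Cr^d\qquad\text{for all }v_0\in K\text{ and all small }r. \tag{6}
$$
All constants below depend only on $f$, $K$, $c_0$ and the first two derivatives of $s$ on a fixed compact neighbourhood of $K$ in $D^\circ$.

*Step 1: the occupation density.* Reversing the Brownian increments shows that the expected occupation measure of $Z$ up to time $\zeta$ has the density
$$
\Gamma(w,a)=\mathbb E\int_0^{\zeta^*}f(w+B_\tau,a+\tau)\,d\tau,\qquad(w,a)\in\mathcal L,
$$
where $\zeta^*$ is the exit time of $Z^*_\tau=(w+B_\tau,a+\tau)$ from $\mathcal L$. Hence $\Gamma(w,a)$ is at most $c_0\|f\|_\infty$ times the probability that $Z^*$ reaches the support of $f$ before time $\zeta^*$. We claim that, for $w$ near $K$,
$$
\Gamma(w,a)\le C\min\Big\{1,\frac{a-s(w)}{|\nabla s(w)|^2}\Big\}. \tag{7}
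$$
Let $\ell=\gamma|\nabla s(w)|$ for a small constant $\gamma>0$. We may assume that $a-s(w)<\ell^2$, since otherwise the bound $\Gamma\le C$ suffices. Define
$$
z(v,c)=\frac{c-s(v)}{\ell^2},\qquad R=\{(v,c):|v-w|<\ell,\ 0<z<1\},\qquad\Psi=2z-z^2+\frac{|v-w|^2}{\ell^2}.
$$
For small $\gamma$, the set $\overline R$ misses the support of $f$, and $|\nabla s|\ge|\nabla s(w)|/2$ on $R$. After decreasing $\gamma$ further, we have on $R$ that
$$
(\partial_c+\tfrac12\Delta)\Psi=(2-2z)\frac{1-\frac12\Delta s}{\ell^2}-\frac{|\nabla s|^2}{\ell^4}+\frac d{\ell^2}\le\frac1{\ell^2}\Big(2+|\Delta s|+d-\frac1{4\gamma^2}\Big)\le0 .
$$
Moreover, $\Psi\ge0$ on $\overline R$ and $\Psi\geq1$ on $\partial R\cap\{z>0\}$. To reach the support of $f$ within $\mathcal L$, the process $Z^*$ must leave $R$ through $\partial R\cap\{z>0\}$. By optional stopping, this has probability at most $\Psi(w,a)\le2(a-s(w))/\ell^2$. This proves (7).

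*Step 2: the exit distribution.* Let $\kappa=|\nabla s(v_0)|$ and $h=r(\kappa+r)$. Take a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$, and set
$$
\psi(v,c)=\chi\big(|v-v_0|/r\big)\,\chi\big((c-s(v))/h\big).
$$
For small $r$, the function $\psi$ vanishes on the support of $f$. Its own support has volume at most $Cr^dh$. On this support, $|\nabla s|\le C(\kappa+r)$, and therefore $|(\frac12\Delta-\partial_c)\psi|\le Cr^{-2}$. Dynkin's formula gives
$$
m(\{|v-v_0|\le r\})\le\mathbb E\,\psi(Z_\zeta)=\int_{\mathcal L}\Gamma\cdot(\tfrac12\Delta-\partial_c)\psi\le Cr^d\,\frac{\kappa+r}{r}\sup_{\mathcal L\cap\operatorname{supp}\psi}\Gamma .
$$
Choose $C_1\geq 1$ so that $\kappa>C_1r$ implies $|\nabla s|\ge\kappa/2$ on the support of $\psi$. If $\kappa\le C_1r$, then (6) follows from $\Gamma\le C$. Otherwise, (7) bounds the supremum by $Ch/\kappa^2\le C'r/\kappa$, and (6) follows again. ∎

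We also use the following theorem.

**Null controllability** (Fursikov and Imanuvilov, 1996, Chapter I). *Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with smooth boundary, and let $\omega\subseteq\Omega$ be open and non-empty. Let $P$ be a linear, uniformly parabolic operator of second order with smooth coefficients on $\overline\Omega\times[0,\tau_0]$. For every $q_0\in L_2(\Omega)$, there is $j\in L_2(\omega\times(0,\tau_0))$ such that the solution of $Pq=j1_\omega$ with zero Dirichlet boundary values and initial value $q_0$ vanishes at time $\tau_0$.*

**Proof of Theorem 2(i).** Let $I$ be an island and $\Lambda$ a lake at a regular level $c_0$ whose boundaries intersect.

*Step 1: a moving domain.* The level set $L_{c_0}\cap D^\circ$ is a smooth hypersurface. Its sides are locally connected, so $\partial I$ and $\partial\Lambda$ are unions of its connected components. Let $T$ be a component that belongs to both, and let $T'=\partial I\setminus T$, which may be empty. Both $T$ and $T'$ are compact. For small $\eta>0$, the flow of $\nabla s/|\nabla s|^2$ gives a smooth embedding
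$$
\Phi:\partial I\times[-5\eta,5\eta]\to D^\circ,\qquad \Phi(v,0)=v,\qquad s(\Phi(v,r))=c_0+r .
$$
We have $\Phi(v,r)\in I$ for $r>0$, and $\Phi(v,r)\in\Lambda$ for $v\in T$ and $r<0$. For $c\in[c_0-\eta,c_0]$, define
$$
\Omega_c=I\cup\Phi\big(T\times(-4\eta,0]\big)\cup\Phi\big(T'\times(c-c_0,0]\big).
$$
This is a bounded connected open set with smooth boundary. The boundary consists of the fixed part $\Phi(T\times\{-4\eta\})$ and the moving part $T'_c=\Phi(T'\times\{c-c_0\})\subseteq L_c$. Let $\omega$ be an open ball whose closure lies in $\Phi(T\times(-4\eta,-3\eta))$.

*Step 2: heating and cooling the island.* In the time variable $\tau=c_0-c$, we solve the heat equation
$$
-\partial_cq-\tfrac12\Delta q=j1_\omega\ \text{ in }\Omega_c,\qquad q=0\ \text{ on }\partial\Omega_c,\qquad q(\cdot,c_0)=0 .
$$
Cutting off the flow above outside the collar of $T'$ gives a smooth family of diffeomorphisms $\Omega_{c_0}\to\Omega_c$ that fix $\omega$. They turn this problem into a uniformly parabolic problem with smooth coefficients on a fixed domain.

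Let $c_1=c_0-\eta/3$ and $c_2=c_0-2\eta/3$. On $\omega\times(c_1,c_0)$, choose $j$ smooth, compactly supported, non-negative and non-zero. By the strong maximum principle, $q(\cdot,c_1)>0$ on $\Omega_{c_1}$. On $\omega\times(c_2,c_1)$, choose $j$ by null controllability so that $q(\cdot,c_2)=0$. Below $c_2$, set $j=0$. Then $q$ vanishes near both ends of $[c_0-\eta,c_0]$. By local parabolic regularity (Lieberman, 1996), it is smooth up to the boundary away from $\overline\omega$.

Let $\chi(v)$ be a smooth function on the closure of $\Omega_{c_0-\eta}$ that equals zero on $\Phi(T\times[-4\eta,-3\eta])$ and one outside $\Phi(T\times[-4\eta,-2\eta])$. Then $z=\chi q$ is smooth up to the boundary. The function
$$
f:=-\partial_cz-\tfrac12\Delta z=-\nabla\chi^T\nabla q-\tfrac12q\,\Delta\chi
$$
is smooth with compact support in $\Phi(T\times[-3\eta,-2\eta])\times(c_0-\eta,c_0)$. This set lies in the region $\mathcal L$ of Lemma 9.

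*Step 3: the null function.* Let $n$ be the outer normal of $\Omega_c$. The function $z$ vanishes on the moving boundary and near the fixed boundary. For caloric $\varphi$, Green's formula therefore gives
$$
-\frac d{dc}\int_{\Omega_c}z\varphi\,dv=\int f\varphi\,dv+\frac12\int_{T'_c}\varphi\,\partial_nz\,d\sigma. \tag{8}
$$
Define $\delta_1(v)=\frac12|\nabla s(v)|\,\partial_nz(v,s(v))$ on $\Phi(T'\times(-\eta,0))$ and $\delta_1=0$ elsewhere. With $f^\sharp$ from Lemma 9, set
$$
\delta:=f^\sharp+\delta_1\in L_1(D^\circ).
$$
If $\Lambda$ is bounded, then $\delta$ is bounded and has compact support in $D^\circ$.

Integrate (8) over $c\in[c_0-\eta,c_0]$ with $\varphi=e_t$. The left-hand side gives zero, because $z$ vanishes at both ends. By (5) and the coarea formula, the right-hand side gives $\int e_t(v,s(v))\delta(v)\,dv$. So $\delta$ is a null function.

To see that $\delta\ne0$, fix $w\in I$. Take $\varphi(v,c)=g_{c-c_1}(w-v)$ for $c>c_1$ and $\varphi=0$ for $c\le c_1$. This function is caloric away from $(w,c_1)$. Since $w\notin\overline\Lambda$, it is admissible in (5). Integrating (8) over $c\in(c_1,c_0]$ yields
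$$
\int\varphi(v,s(v))\,\delta(v)\,dv=\lim_{c\downarrow c_1}\int_{\Omega_c}z\varphi\,dv=z(w,c_1)=q(w,c_1)>0. \qquad∎
$$

## Appendix E. Confounders with Full Support

**Proof of Corollary 4.** The set $D$ is both open and closed, so $D=\mathbb R^d$. Every component of $\{s<c\}$ is then a lake.

Suppose that $s$ has a peak in $O$. By Sard's theorem, there is a regular value $c$ strictly between $\max_{\partial O}s$ and $\max_{\overline O}s$. The component of $\{s>c\}$ that contains a maximiser over $\overline O$ lies in $O$, so it is an island. Each of its boundary points also lies on the boundary of a lake. By Theorem 2(i), the mechanism is not complete.

Suppose that $s$ has no peak. Then it has no island and hence no inner shore. If $s$ has a limit $s_\infty$ at infinity, taking large balls for $O$ gives $s\le s_\infty$. So $\sup s=s_\infty$, the sets $\{s\le c\}$ with $c<\sup s$ are bounded, and Theorem 2(ii) applies with $c_*=0$.

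If $d=1$, the absence of a peak means that every non-empty set $\{s\le c\}$ is an interval. By Lemma 7(ii), $H_c$ vanishes almost everywhere outside this interval. It thus vanishes on the side $s>c$ of every point of a regular level set, and Lemma 8 applies with $c_*=0$. ∎

For $d\ge2$, the condition at infinity cannot be dropped. Write $v=(v_1,v')$ and consider $s(v)=2+\cos v_1$, which has no peak. Let $\delta_0$ be a non-zero null function for the scalar variance function $2+\cos v_1$. Multiply $\delta_0(v_1)$ by the density of $\mathcal N(0,(2-\cos v_1)I_{d-1})$ at $v'$. For this product, the integral in (1) equals $e^{-2|t'|^2}$ times the corresponding integral for $\delta_0$. So it is a non-zero null function.

## Appendix F. Guarantees for Proxies of Higher Dimension

**Lemma 10.** *Let $d\ge2$, and call a compact subset of $\mathbb R^d\times(0,\infty)$ thin if it has $\mathcal H^d$-measure zero.*

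*(i) A null measure that is concentrated on a thin set is zero.*

*(ii) Let $(V,A)$ and $(V',A')$ take values in thin sets, and let $Z$ and $Z'$ be random vectors. Let $G\sim\mathcal N(0,\Sigma)$ be independent of $(V,A,Z)$ and let $G'\sim\mathcal N(0,\Sigma')$ be independent of $(V',A',Z')$, with $\Sigma$ and $\Sigma'$ positive definite. If $(V+\sqrt A\,G,Z)$ and $(V'+\sqrt{A'}\,G',Z')$ have the same distribution, then so do $(V,A,Z)$ and $(V',\kappa A',Z')$ for some $\kappa>0$.*

**Proof.** (i) Let $\rho$ be the measure and $S$ the thin set. By Eilenberg's inequality $\int\mathcal H^{d-1}(S_c)\,dc\le C\,\mathcal H^d(S)$ (Mattila, 1995, Theorem 7.7), we have $\mathcal H^{d-1}(S_c)=0$ for almost every $c$. For such $c$, the closed set $S_c$ is Lebesgue null and its complement is connected. Indeed, take two points outside $S_c$ and project along the segment between them. The projection of $S_c$ is null, so arbitrarily close parallel segments miss $S_c$.

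By Lemma 7, $H_c$ is analytic off $S_c$ and vanishes outside a cube. So $H_c=0$ almost everywhere. By (2), $\int_{a>c}e_t(v,a)\,d\rho=0$ for all $t$ and almost all $c$, and hence for all $c\geq0$ by right-continuity. It follows that $\int e^{it^Tv}1_B(a)\,d\rho=0$ for all $t$ and all bounded Borel sets $B$. Thus $\rho=0$.

(ii) The moment generating function of $V+\sqrt A\,G$ at $\lambda\xi$ is $\mathbb E\exp(\lambda\xi^TV+\lambda^2A\,\xi^T\Sigma\xi/2)$. Its logarithm divided by $\lambda^2$ tends to $\frac12(\operatorname{ess\,sup}A)\,\xi^T\Sigma\xi$ as $\lambda\to\infty$. Hence $\Sigma'=\kappa\Sigma$ for some $\kappa>0$. We replace $(A',G')$ by $(\kappa A',G'/\sqrt\kappa)$ and apply $\Sigma^{-1/2}$. This preserves thinness and makes both covariances equal to $I_d$. For a Borel set $B$, the difference
$$
\rho=P\big((V,A)\in\cdot\,,\,Z\in B\big)-P\big((V',A')\in\cdot\,,\,Z'\in B\big)
$$
is then a null measure on the union of two thin sets. It vanishes by (i). ∎

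**Proof of Theorem 5.** The image of $\mathcal U$ under $(b,s)$ has finite $\mathcal H^k$-measure and $k<d$, so it is thin. By Lemma 10(i), the image of $\delta(u)\,du$ vanishes for every null function $\delta$. Since $(b,s)$ is a homeomorphism onto its image, $\delta=0$.

Now consider $M$ and $M_0$. We divide the characteristic function of $(W,X,Y)$ by that of $E$ and apply Lemma 10(ii) with $Z=(X,Y)$. After rescaling $s$ in one of the models, the distribution of $(b(U),s(U),X,Y)$ is the same in both. In each model, $R=(b(U),s(U))$ generates the same $\sigma$-algebra as $U$, so
$$
\theta(x)=\int\mathbb E[Y\mid R=r,X=x]\,P_R(dr). \tag{9}
$$
By positivity of the density, $P_{R,X}$ and $P_R\otimes P_X$ have the same null sets. The right-hand side of (9) is therefore determined by the distribution of $(R,X,Y)$ for almost all $x$. ∎

**Proof of Proposition 6.** The energy score is strictly proper among distributions with a finite mean (Gneiting and Raftery, 2007). Since the class is correctly specified, $(\hat W,X,Y)$ has the distribution of $(W,X,Y)$ for every minimiser. The variable $\hat Z$ takes values in a thin set. After removing $E$ as above, Lemma 10(ii) shows that $(\hat b(\hat U),\kappa\hat s(\hat U),X,Y)$ has the distribution of $(b(U),s(U),X,Y)$ for some $\kappa>0$. The claim follows from (9). ∎

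## References

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics*, 199.

Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Annals of Probability*, 13.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81.

Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*. Chapman & Hall/CRC.

D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory*, 27.

Diaz, R. (1980). A Runge theorem for solutions of the heat equation. *Proceedings of the American Mathematical Society*, 80.

Escauriaza, L., Seregin, G. and Šverák, V. (2003). Backward uniqueness for the heat operator in half-space. *Algebra i Analiz*, 15.

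Evans, L. C. and Gariepy, R. F. (2015). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fursikov, A. V. and Imanuvilov, O. Yu. (1996). *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76.

Jones, B. F. (1975). An approximation theorem of Runge type for the heat equation. *Proceedings of the American Mathematical Society*, 52.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, 13.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika*, 101.

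Lieberman, G. M. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Louizos, C., Shalit, U., Mooij, J., Sontag, D., Zemel, R. and Welling, M. (2017). Causal effect inference with deep latent-variable models. *Advances in Neural Information Processing Systems*, 30.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review*, 80.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Mattner, L. (1993). Some incomplete but boundedly complete location families. *Annals of Statistics*, 21.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

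Pearl, J. (2010). On measurement bias in causal inference. *Conference on Uncertainty in Artificial Intelligence*.

Rissanen, S. and Marttinen, P. (2021). A critical look at the consistency of causal estimation with deep latent variable models. *Advances in Neural Information Processing Systems*, 34.

Root, D. H. (1969). The existence of certain stopping times on Brownian motion. *Annals of Mathematical Statistics*, 40.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society, Series B*, 87.

Teicher, H. (1960). On the mixture of distributions. *Annals of Mathematical Statistics*, 31.

Teicher, H. (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34.

Tychonoff, A. (1935). Théorèmes d'unicité pour l'équation de la chaleur. *Matematicheskii Sbornik*, 42.

Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
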